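# HOW MANY HIGH FREQUENCY RETURNS DOES UNKNOWN TIME VARIATION COST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ independent Gaussian intraday returns on $M$ assets whose covariances are unknown multiples of one unknown matrix, with $M/N\to c$. We ask when some procedure can turn them into the realized covariance of $n$ returns with constant volatility, up to a common scale and with uniformly vanishing total variation error. Such a conversion removes the time variation effect for every scale-invariant portfolio rule at once. For $c<1$, we prove that it exists if and only if $N-n=N^{1-o(1)}$. Thus giving up a vanishing fraction of the returns can suffice, while giving up $N^{0.99}$ of them cannot. For $c>1$, it exists if and only if $n=o(N)$. Finally, for $c<1$ and $n=N$, we find the exact limit of the smallest achievable error. The lower bounds hold for all procedures.

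## 1. INTRODUCTION

The risk of a global minimum variance portfolio (GMVP) is determined by the covariance estimate used to build it. When the numbers of assets and returns are comparable, there is a detailed theory of how to shrink this estimate and predict the resulting risk [2, 3]. That theory assumes identically distributed returns.

High frequency returns violate this assumption, since volatility changes during the day. Yu, Rubio and McKay [1] addressed the problem by shrinking the time variation adjusted realized covariance (TVARCV) of Zheng and Li [4]. In their experiments, TVARCV behaves almost like the realized covariance (RCV) of returns with no time variation. This raises a basic question: can time variation be removed completely, so that no portfolio rule needs a separate analysis, and how much data does this cost?

Earlier work compares particular estimators with the sample covariance. TVARCV and Tyler's estimator [5] have the same limiting spectrum as the sample covariance [4, 6, 8], and approximations in spectral norm are known for Tyler's estimator and its shrinkage versions [6, 7]. However, self-normalization changes the fluctuations of spectral statistics [9]. These results do not say what the best adjustment can achieve. In fixed dimension, Tyler's estimator has efficiency $M/(M+2)$, which suggests a cost of only about $2N/M$ returns.

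We formulate the question through Le Cam's deficiency [10], and find a very different answer in the Gaussian model. For $c<1$, complete removal costs $N^{1-o(1)}$ returns (Theorem 1). For $c>1$, it costs all but a vanishing fraction of them (Theorem 2). For $c<1$, if no return is given up, the smallest error converges to an explicit positive constant (Theorem 3).

Le Cam's theory has been applied to the volatility of one asset in [19], and to Gaussian samples of different sizes in [11]. Our proofs also draw on likelihood ratios of rotated covariance models [12], integration by parts on the orthogonal group [13], the cycle estimators of Kong and Valiant [14], and the triangular invariance argument of James and Stein [15].

## 2. MODEL AND PROBLEM FORMULATION

We observe $Y=[y_1,\dots,y_N]$, where $y_k=w_k^{1/2}\Sigma^{1/2}z_k\in\mathbb R^M$, and write $W=\operatorname{diag}(w_k)$. We assume:

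**(A1)** $M,N\to\infty$ with $M/N\to c\in(0,\infty)$.

**(A2)** The $z_k$ are independent $N(0,I_M)$ vectors. The matrix $\Sigma\succ0$ and the constants $w_k>0$ are unknown and unrestricted.

This is the Gaussian case of the model in [1], without trace normalizations or a bound on $\|\Sigma\|$. The GMVP does not depend on the scale of $\Sigma$, so we put $[S]=S/\operatorname{tr}S$. For $1\le n\le N$, let $\mathcal W_{n,\Sigma}$ be the law of the normalized constant-volatility RCV $[\sum_{k\le n}\Sigma^{1/2}z_kz_k^T\Sigma^{1/2}]$.

An *adjustment* is any possibly randomized map from $Y$ to a positive semidefinite matrix $\hat S$ of trace one. Our object is the deficiency

$$\delta_N(n)=\inf_{\hat S}\ \sup_{\Sigma,w}\ d_{\rm TV}\big(\operatorname{law}(\hat S),\mathcal W_{n,\Sigma}\big).\tag{1}$$

Consider any portfolio $\hat v$ computed from a normalized RCV, with any shrinkage, tuning or constraints. Applied to $\hat S$, its realized variance $\hat v^T\Sigma\hat v$ has the same law as with $n$ constant-volatility returns, up to the error in (1). This holds jointly with any risk estimate computed from the same matrix.

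Two observations will be used below. First, write a matrix of rank $n$ as $XX^T$, where $X$ has $n$ columns, multiply $X$ on the right by a Haar orthogonal matrix, and keep $n'$ columns. This *thinning* maps $\mathcal W_{n,\Sigma}$ to $\mathcal W_{n',\Sigma}$, so $\delta_N$ is nondecreasing. Second, outputs in a set that is null for every $\mathcal W_{n,\Sigma}$ can be replaced by a fixed matrix without increasing the error.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the spectral, Frobenius and Euclidean norms. The symbol $\circ$ is the entrywise product, $\mathring A$ is the traceless part of $A$, and $\Phi$ is the normal distribution function. Constants $C$ do not depend on $N$, and "w.h.p." means with probability tending to one.

## 3. REWEIGHTED RCV AND ITS RESIDUAL TIME VARIATION EFFECT

### 3.1. Preliminaries

For a probability measure $\mu$, let $\mu_F\propto e^F\mu$. Suppose that $\mu$ satisfies the logarithmic Sobolev inequality

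$$\mathrm{KL}(\mu_F\|\mu)\le\tfrac\rho2\,\mathbb E_{\mu_F}|\nabla F|^2.\tag{2}$$

Then Herbst's argument and the transport inequality give, for $a$-Lipschitz $F$,

$$\|d\mu_F/d\mu\|_{L^2(\mu)}\le e^{\rho a^2},\qquad|\mathbb E_{\mu_F}h-\mathbb E_\mu h|\le\rho a\operatorname{Lip}(h).\tag{3}$$

Inequality (2) holds with $\rho=1$ if $\mu$ has a log-concave density relative to a standard Gaussian. It holds with $\rho=O(1/N)$ on products of groups $SO(k)$ with $k\asymp N$ [16]. By (3), when $\rho=1$, tilts by two $O(1)$-Lipschitz functions that differ by a constant plus $o_P(1)$ are $o(1)$ apart in total variation.

Write $\Sigma=TT^T$ with $T$ lower triangular, so that $Y=TZW^{1/2}$ with $Z$ standard Gaussian. Let $p=\min(M,N)$. In the Bartlett decomposition $Z=LQ$, the $p\times N$ matrix $Q$ has Haar distributed orthonormal rows and is independent of $L$. The $M\times p$ matrix $L$ is lower triangular with independent entries, $L_{jj}^2\sim\chi^2_{N-j+1}$, and standard normal entries below the diagonal.

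Put $H=L^TL/N$ and $\beta=2(1+\sqrt c)^2$. Let $\mathsf L$ be the law of $L$ conditioned on the convex event $\|H\|\le\beta$, which holds w.h.p. It satisfies (2) with $\rho=1$.

### 3.2. Weights from subsets of the assets

For $t\in\mathbb R^N$, write $e^t=\operatorname{diag}(e^{t_k})$. Let $Y_{[m]}$ consist of the first $m<N$ rows of $Y$. Tyler's log-weights $t^{(m)}(Y)$ minimize $\log\det(Y_{[m]}e^tY_{[m]}^T)$ subject to $\sum_kt_k=0$. By [6, Lemmas 2.1 and 2.2], the minimizer is almost surely unique, and if $m/N\to x\in(0,1)$,

$$\|t^{(m)}(Z)\|_\infty=O_P\big(\sqrt{\log N/N}\big).\tag{4}$$

For a deterministic diagonal matrix $D$ of bounded norm, define $g(D)=\operatorname{diag}(Q^TDQ)-N^{-1}(\operatorname{tr}D)\mathbf 1$.

**Lemma 1.** *Let $P$ be the projection on the row space of $Z_{[m]}$, with $m/N\to x\in(0,1)$, and let $g_m=\operatorname{diag}P-(m/N)\mathbf 1$. Then:*

*(a) $\|P\circ P-x^2I-x(1-x)\mathbf 1\mathbf 1^T/N\|=o_P(1)$.*

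*(b) $|g(D)|^2=2N^{-1}\operatorname{tr}D^2-2(N^{-1}\operatorname{tr}D)^2+o_P(1)$.*

*(c) $|t^{(m)}(Z)+g_m/(x(1-x))|=o_P(1)$.*

*Proof.* (a) We may take $x=m/N$. Let $\tilde O$ hide powers of $\log N$, with bounds holding w.h.p. for all indices. Concentration on the sphere gives $P_{jk}=x\mathbb 1_{j=k}+\tilde O(N^{-1/2})$. Put $X_{jk}=P_{jk}^2-x(1-x)/N$ for $j\ne k$, and $X_{jj}=0$.

Take rows $j\ne l$ of $P$ and delete their entries $j$ and $l$. The two resulting vectors have a jointly rotation-invariant law and Gram matrix $x(1-x)I_2+\tilde O(N^{-1/2})$. They can therefore be written as $\sqrt{x(1-x)/N}\,(I_2+\tilde O(N^{-1/2}))$ times a standard Gaussian $2\times(N-2)$ matrix. Hence $(X^2)_{jl}=\tilde O(N^{-3/2})$, while $(X^2)_{jj}=\tilde O(N^{-1})$. Summing along rows gives $\|X\|^2=\tilde O(N^{-1/2})$.

(b) We have $\mathbb E|g(D)|^2=2(\operatorname{tr}D^2-(\operatorname{tr}D)^2/N)/(N+2)$. Moreover, $|g(D)|$ is $2\|D\|$-Lipschitz in $Q$, so it concentrates.

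(c) The objective has gradient $\operatorname{diag}P_t$ and Hessian $I\circ P_t-P_t\circ P_t$, where $P_t$ projects on the row space of $Z_{[m]}e^{t/2}$. Now $\|P_t-P\|\le C\|t\|_\infty$ and $\|A\circ B\|\le\|A\|\|B\|$. By (a) and (4), the Hessian is $x(1-x)(I-\mathbf 1\mathbf 1^T/N)+o_P(1)$ between zero and the minimizer. The first-order condition becomes $0=g_m+x(1-x)t+o_P(|t|)$, and $|g_m|=O_P(1)$ by (b). ∎

### 3.3. The law of the reweighted RCV

Partition $\{1,\dots,p\}$ into a fixed number of consecutive blocks of sizes $k_a\asymp N$. Let $O$ be Haar distributed on the block-diagonal group $\mathbb G=\prod_aSO(k_a)$.

**Lemma 2.** *Let $\Delta,H$ be symmetric with $\|\Delta\|_F\le C$ and $\|H\|\le\beta$. Put $\phi(O)=-\frac N2\operatorname{tr}(HO\Delta O^T)$ and $\Psi(H)=\log\mathbb Ee^\phi$. Then*

$$\big\|\nabla_H\big(\Psi-\mathbb E\phi-\tfrac12\operatorname{Var}\phi\big)\big\|_F\le CN\|\Delta\|^2.$$

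*Proof.* Fix a symmetric $U$ with $\|U\|_F=1$, and put $u(O)=\operatorname{tr}(UO\Delta O^T)$. The derivative in direction $U$ is $-\frac N2(\mathbb E_\phi u-\mathbb Eu-\operatorname{Cov}(u,\phi))$, where $\mathbb E_\phi$ refers to Haar measure tilted by $\phi$.

The off-diagonal blocks of $U$, and the traceless parts of its diagonal blocks, give eigenfunctions of the Laplacian on $\mathbb G$ with eigenvalues of order $N$. Thus $u-\mathbb Eu$ is minus the Laplacian of $\tilde u=\operatorname{tr}(\tilde UO\Delta O^T)$, where $\|\tilde U\|_F\le C/N$. With $h=\nabla\tilde u\cdot\nabla\phi$, integration by parts gives

$$\mathbb E_\phi u-\mathbb Eu=\mathbb E_\phi h,\qquad\operatorname{Cov}(u,\phi)=\mathbb Eh.$$

Up to a constant factor, $h$ is $N$ times the inner product of the block-diagonal parts of the commutators $[O\Delta O^T,\tilde U]$ and $[O\Delta O^T,H]$. Consequently $\operatorname{Lip}(h)\le CN\|\tilde U\|_F\|H\|\|\Delta\|^2\le C\|\Delta\|^2$. Since $\operatorname{Lip}(\phi)\le CN$, inequality (3) completes the proof. ∎

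Fix $K$ and integers $m_1<\dots<m_K\le p$ with $m_a/N\to x_a$ and $0<x_1<\dots<x_K<1$. Require that $m_K=p$ or $x_K<\min(c,1)$. The $m_a$ and $p$ are the endpoints of our blocks. For fixed numbers $\pi_a$ summing to one, define

$$t(Y)=\sum_a\pi_at^{(m_a)}(Y),\qquad S_\pi=Ye^{t(Y)}Y^T.$$

We have $t(Y)=t(Z)-\log w$ up to a multiple of $\mathbf 1$, and $t:=t(Z)$ depends only on $Q$. Therefore

$$[S_\pi]=[TLAL^TT^T],\qquad A=Qe^tQ^T\ \text{ independent of }L.\tag{5}$$

**Proposition 1.** *(Residual Time Variation Effect) Under (A1) and (A2), $|t|^2$ converges in probability to a constant $v$. The law of the lower triangular factor of $LAL^T$ is within $o(1)$ in total variation of $\mathsf L_F$, where*

$$F=\frac v4\operatorname{tr}H^2+\sum_jb_jH_{jj}\tag{6}$$

*and the constant $b_j$ depends only on the block containing $j$.*

*Proof.* By Lemma 1(b) and polarization, the inner products of the vectors $g_{m_a}$ converge. Lemma 1(c) then gives $|t|^2\to v$.

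Let $E=A-I$, let $u_k=e^{t_k}-1$, and let $\Pi_a$ project on the rows of $Q$ in block $a$. By Lemma 1(a), polarization and (4),

$$\|E_{aa'}\|_F^2=u^T(\Pi_a\circ\Pi_{a'})u=vk_ak_{a'}/N^2+o_P(1).$$

Also, $\operatorname{tr}E_{aa}=t\cdot(\operatorname{diag}\Pi_a-k_a\mathbf 1/N)+k_a|t|^2/(2N)+o_P(1)$ converges to a constant.

Write $A=BB^T$, where $B=I+X$ is block lower triangular with positive definite diagonal blocks. Let $\operatorname{low}$ keep the strictly lower blocks and half of each diagonal block. Then $X=\operatorname{low}(E-XX^T)$, and the contraction principle gives $\|X-X_0\|_F=O_P(\|E\|)$ for $X_0=\operatorname{low}(E)$. Hence

$$\Delta:=(B^TB)^{-1}-I=-E+E^2+X_0X_0^T-X_0^TX_0+o_P(1)$$

in nuclear norm. Thus each $\operatorname{tr}\Delta_{aa}$ converges to a constant, $N^2\|\Delta_{aa'}\|_F^2/(k_ak_{a'})\to v$, and $\|\Delta\|^2=O_P(\log N/N)$.

Replacing $Q$ by $OQ$ leaves $t$ unchanged. We may therefore replace $LAL^T$ by $(\tilde LBO')(\tilde LBO')^T$, where $\tilde L=LO$ and $O,O'$ are independent Haar elements of $\mathbb G$. On block lower triangular matrices, the density of $\tilde L$ is $e^{-\|\tilde L\|_F^2/2}$ times a product of powers of $\det\tilde L_{aa}$. By a linear change of variables, given $B$, the matrix $\tilde LBO'$ has density proportional to $e^{\Psi(H)}$ relative to $\tilde L$. Since $\Psi$ is $\mathbb G$-invariant, the same holds for the triangular factors.

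Both laws satisfy $\|H\|\le\beta$ w.h.p., and on this set $L\mapsto H$ is $CN^{-1/2}$-Lipschitz. The remainder in Lemma 2 is therefore $o_P(1)$-Lipschitz in $L$. Finally,

$$\mathbb E\phi=-\sum_a\frac{N\operatorname{tr}\Delta_{aa}\operatorname{tr}H_{aa}}{2k_a},$$

$$\operatorname{Var}\phi=\sum_{a<a'}\frac{N^2\|\Delta_{aa'}\|_F^2\|H_{aa'}\|_F^2}{k_ak_{a'}}+\sum_a\frac{N^2\|\mathring\Delta_{aa}\|_F^2\|\mathring H_{aa}\|_F^2}{2(k_a-1)(k_a+2)}.$$

Up to an $o_P(1)$-Lipschitz function, half of this variance is $\frac v4(\operatorname{tr}H^2-\sum_a(\operatorname{tr}H_{aa})^2/k_a)$. Each $\operatorname{tr}H_{aa}$ has bounded variance, so the last sum can be linearized at the means with error $o_P(1)$. The remark after (3) gives (6). ∎

## 4. ASYMPTOTIC EQUIVALENCE AND ITS LIMITS IN THE TIME-VARYING FRAMEWORK

### 4.1. A spectral test

The lower bounds in Theorems 1 and 2 use the following test.

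**Lemma 3.** *Let $d\asymp q\asymp N$, and let $qG$ be a standard $d\times d$ Wishart matrix with $q$ degrees of freedom. Let $f\ge0$ be a polynomial with bounded degree and coefficients, and fix $\epsilon\in(0,1/2)$. There are a constant $\Lambda$ and continuous functions $\varphi$ of the eigenvalues, with $|\varphi|\le\Lambda$, having the following property.*

*Let $S=G^{1/2}(A_0+sA_1)G^{1/2}$, where the pair $A_0,A_1\succeq0$ is independent of $G$, and $s>0$ is any random variable tending to one in probability.*

*(a) If $s=1$, $\|A_0+A_1\|\le1$ and $\operatorname{tr}f(A_0+A_1)=o_P(1)$, then $\limsup\mathbb E\varphi(S)\le\epsilon^2/4$.*

*(b) If the event*

$$\mathcal E=\{\operatorname{tr}f(A_0+s'A_1)\le\epsilon\text{ for some }|s'-1|\le\epsilon\}$$

*has probability at most $1-\epsilon$, then $\liminf\mathbb E\varphi(S)\ge3\epsilon^2/4$.*

*Proof.* Let $x_1,\dots,x_q$ be independent $N(0,A)$ vectors. The average of $(x_{i_1}^Tx_{i_2})\cdots(x_{i_m}^Tx_{i_1})$ over distinct indices is unbiased for $\operatorname{tr}A^m$. Given $j$ of its arguments, the conditional mean of this product is a cycle of length $j$ with powers of $A$ inserted. For bounded $\|A\|$, its variance is $O(d^j)$, directly for $j=1$ and by Hölder's inequality for $j\ge2$. The average thus has variance at most $C\sum_{j\le m}(d/q)^j=O(1)$.

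Averaging over right rotations of the data matrix gives a polynomial in the sample covariance that depends only on its eigenvalues. We obtain a polynomial $T_f$ that is unbiased for $\operatorname{tr}f(A)$. Choose $\beta'$ with $\|G\|\le\beta'$ w.h.p., and let $V$ bound the variance of $T_f$ when $\|A\|\le6\beta'$.

Put $\Lambda=\max(1,4V/\epsilon^2)$. Let $\varphi$ be the maximum of $T_f$ clipped to $[-\Lambda,\Lambda]$ and a continuous function of $\|S\|$ that rises from $-\Lambda$ to $\Lambda$ on $[\beta',2\beta']$. Clipping a centered variable of variance at most $V$ changes its mean by at most $V/\Lambda$. This proves (a).

For (b), if $\|A_0+A_1\|>3\beta'$, then $\|S\|\ge2\beta'$ and $\varphi=\Lambda$ w.h.p. Otherwise, consider

$$\xi(s')=T_f\big(G^{1/2}(A_0+s'A_1)G^{1/2}\big)-\operatorname{tr}f(A_0+s'A_1).$$

This polynomial in $s'$ is conditionally centered, with variance at most $V$ on $[0,2]$. Its coefficients are therefore bounded in $L^2$, and $\xi(s)=\xi(1)+o_P(1)$. Hence $T_f(S)\ge\epsilon\mathbb 1_{\mathcal E^c}+\xi(1)-o_P(1)$. Together, the two cases give $\mathbb E\varphi\ge\epsilon^2-V/\Lambda-o(1)$. ∎

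In both applications we use the prior

$$w_k^{-1}=1+\varepsilon_k/\sqrt N,\qquad\varepsilon_k\text{ independent uniform signs}.\tag{7}$$

Even when $\Sigma$ is known, the log-likelihood ratio for $\varepsilon_k$ is $O_P(1)$. Every estimator of $\varepsilon_k$ therefore errs with probability bounded away from zero.

### 4.2. Fewer assets than returns

**Theorem 1.** *(Sharp Conversion Threshold for $c<1$) Assume (A1) and (A2).*

*(a) If $c<1$ and $N-n=N^{1-o(1)}$, then $\delta_N(n)\to0$.*

*(b) For any $c$, if $N-n\le N^{1-\eta}$ for a fixed $\eta>0$, then $\liminf\delta_N(n)>0$. This remains true if (1) is restricted to $|w_k^{-1}-1|\le N^{-1/2}$ and to matrices $\Sigma$ with condition number below any fixed constant greater than one.*

*Hence, for $c<1$, we have $\delta_N(n)\to0$ if and only if $N-n=N^{1-o(1)}$.*

*Proof of (a).* We bias the thinning operation so that it cancels the tilt (6). By monotonicity, assume that $r=N-n=o(N)$. Take $K=1$ and $m_1=M$ in Proposition 1, so that all $b_j$ equal one constant $b$.

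*Step 1: the cancelling tilt.* Split a standard Gaussian matrix as $Z=[Z_1,Z_2]$, with $n$ and $r$ columns. Put

$$S=Z_1Z_1^T/N,\qquad S_+=ZZ^T/N,\qquad\Xi=S_+^{-1/2}SS_+^{-1/2}.$$

The matrix $\Xi$ is rotation invariant and independent of $S_+$. Let $\alpha=(1-\sqrt c)^2/2$ and fix $\epsilon>0$. By the Weierstrass theorem, there is $\psi(x)=\sum_{j=1}^k\lambda_jx^{-j}$ with

$$|\psi'(x)+vx/2+b|\le\epsilon\quad\text{on }[\alpha,\beta].\tag{8}$$

Define $s_j=\operatorname{tr}S^{-j}$ and $\tau_m=\operatorname{tr}(\Xi^{-1}-I)^m=\operatorname{tr}(S^{-1}Z_2Z_2^T/N)^m$. Wick's formula gives

$$\mathbb E[\tau_m\mid Z_1]=N\,q_m(s_1/N,\dots,s_m/N),$$

where $q_m$ is a polynomial with bounded nonnegative coefficients. Its last variable appears only in a linear term, with coefficient at least $(r/N)^m$.

Let $\bar s_j$ be the median of $s_j$. The Jacobian of $(q_1,\dots,q_k)$ at $\bar s/N$ is triangular, and its inverse has norm at most $N^{o(1)}$. We can thus choose $|a_m|\le N^{o(1)}$ with $\sum_ma_m\partial_jq_m(\bar s/N)=\lambda_j$ for every $j$. Set

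$$F_+=\frac v4\operatorname{tr}S_+^2+b\operatorname{tr}S_++\sum_ma_m\tau_m.$$

Outside an event of probability $e^{-N/C}$, the spectrum of $S$ lies in $(\alpha,\beta)$ and $|s_j-\bar s_j|\le\sqrt N$ for $j\le k$, by Gaussian concentration. There,

$$\nabla_{Z_1}\mathbb E[F_+\mid Z_1]=\frac2N\Big(\frac v2S+bI+\psi'(S)\Big)Z_1+o(1)\tag{9}$$

in Frobenius norm. By (8), the norm of (9) is at most $2\epsilon\sqrt\beta+o(1)$.

*Step 2: the marginal law.* Define $\tilde F$ by two cutoffs in $F_+$. Replace $S^{-1}$ by a smooth compactly supported function of $S$ that equals $1/x$ on $[\alpha^2/\beta,\beta]$. In all other factors, apply to the singular values of $Z_i/\sqrt N$ an odd, smooth, compactly supported function that equals the identity on $[0,\sqrt\beta]$. Writing these functions as Fourier integrals, and using Duhamel's formula and Hölder's inequality for Schatten norms, we get the global bounds

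$$|\nabla\tilde F|\le a,\qquad\|\nabla^2\tilde F\|\le a/N,\qquad a=N^{o(1)}.$$

Let $\tilde{\mathbb P}$ be the Gaussian law tilted by $\tilde F$. By (3), exponentially unlikely events remain exponentially unlikely under $\tilde{\mathbb P}$.

The log-density of $Z_1$ under $\tilde{\mathbb P}$, relative to the Gaussian law, has gradient $\tilde{\mathbb E}[\nabla_{Z_1}\tilde F\mid Z_1]$. Applying (3) to $Z_2$ shows that this differs from $\mathbb E[\nabla_{Z_1}\tilde F\mid Z_1]$ by at most $a^2/N$. On the event of Step 1, the latter equals (9) up to an exponentially small error. Elsewhere the gradient is at most $a$. By (2) and Pinsker's inequality, the law of $Z_1$ under $\tilde{\mathbb P}$ is within $\epsilon\sqrt\beta+o(1)$ of the standard Gaussian law.

*Step 3: the adjustment.* The event $\{\alpha I\preceq S_+\preceq\beta I\}\cap\{\Xi\succeq(\alpha/\beta)I\}$ has an exponentially unlikely complement, and on it $\tilde F=F_+$. Under $\tilde{\mathbb P}$ conditioned on this event, $S_+$ and $\Xi$ are independent. The law of $NS_+$ is within $o(1)$ of that of $LAL^T$, by Proposition 1. The law of $\Xi$ is rotation invariant and does not involve $(\Sigma,w)$.

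Draw $\Xi$ from this law, independently of the data, and output $\hat S=[S_\pi^{1/2}\Xi S_\pi^{1/2}]$. By rotation invariance, the choice of square root does not affect the law of the output. By (5), that law is within $o(1)$ of the law of $[TZ_1Z_1^TT^T]$ under $\tilde{\mathbb P}$, uniformly in $(\Sigma,w)$. Let $\epsilon\to0$. ∎

*Proof of (b).* Give $w$ the prior (7). Independently, let $\Omega=\Sigma^{-1}$ be standard Wishart with $\nu=\ell M$ degrees of freedom. A large fixed $\ell\ge2$ ensures the required condition number w.h.p. Put

$$q=\nu+N,\qquad V=I+YW^{-1}Y^T,\qquad G=V^{1/2}\Omega V^{1/2}/q.$$

By conjugacy, $qG$ is standard Wishart with $q$ degrees of freedom, independent of $(Y,w,\hat S)$. With an independent $\chi\sim\chi^2_{Mn}$, consider

$$S^*=\frac1q\,\Omega^{1/2}\Big(I+\frac{\chi\hat S}{\operatorname{tr}\Omega\hat S}\Big)\Omega^{1/2}.$$

We apply Lemma 3 with $f(x)=(x-1)^2(x-x_0)^{2k}$, where $x_0=1-M/q$ and $k\eta>1$. We may assume $\eta<1$.

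*Step 1: the ideal output.* If $\hat S\sim\mathcal W_{n,\Sigma}$, then $\chi\hat S/\operatorname{tr}\Omega\hat S$ is Wishart. We may realize it as $\sum_{i\le n}y_iy_i^T$ in the model with $w\equiv1$. Then $S^*$ has the spectrum of $GA$, where $A=I-V^{-1/2}\sum_{i>n}y_iy_i^TV^{-1/2}$.

The nonzero eigenvalues of $I-A$ are those of an $r\times r$ corner of a Haar projection of rank $M$ in $\mathbb R^q$, with $r=N-n$. Concentration on the sphere and a net argument place them within $C\sqrt{(r+\log N)/N}$ of $M/q$ w.h.p. Hence $\operatorname{tr}f(A)=O_P(N^{1-k\eta})=o_P(1)$, and Lemma 3(a) applies.

*Step 2: an arbitrary adjustment.* Now $S^*$ has the spectrum of $G(A_0+sA_1)$. Here $A_0=V^{-1}$, the matrix $A_1$ is the multiple of $V^{-1/2}\hat SV^{-1/2}$ with trace $Mn/q$, and $s=\chi/(q\operatorname{tr}GA_1)\to1$. Since $\operatorname{tr}GA_0=\operatorname{tr}\Omega/q$, we also have $\operatorname{tr}(A_0+A_1)/M\to1$.

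Let $\epsilon'$ denote quantities that tend to zero with $\epsilon$. On $\mathcal E$, every eigenvalue of $A_0+s'A_1$ is within $\epsilon'$ of $1$ or $x_0$. The trace condition allows at most $\epsilon'N$ of them near $x_0$ w.h.p. Thus $A_0+s'A_1-I$ is *small*, meaning a matrix of rank at most $\epsilon'N$ plus one of Frobenius norm at most $\epsilon'$. With $Z=\Omega^{1/2}YW^{-1/2}$, it follows that a positive multiple of $\Omega^{1/2}\hat S\Omega^{1/2}$ equals $ZZ^T/q$ plus a small matrix.

Draw $w'$ from the conditional law of $w$ given $(Y,\hat S)$, conditionally independently of $(w,\Omega)$. Let $\mathcal E'$ and $V'$ be the corresponding event and matrix. Then $\mathbb P(\mathcal E\cap\mathcal E')\ge\mathbb P(\mathcal E)^2$. Since $V'\preceq2V$, on $\mathcal E'$ the preceding conclusion holds with $Z\operatorname{diag}(w/w')Z^T/q$.

On both events, there are therefore $a,a'>0$ with $\max(a,a')=1$ such that $X=Z\operatorname{diag}(u)Z^T/q$ is small, where $u=a\mathbf 1-a'w/w'$. This gives $\|X\|_F^2\le\epsilon'(N\|X\|^2+1)$.

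Write $\Omega=Z'Z'^T$ with $Z'$ Gaussian. The matrix $[Z,Z']$ is well conditioned w.h.p., and Lemma 1(a) applied to it gives $\|X\|_F\ge|u|/C$, simultaneously for all $u$. The entries of our $u$ differ from each other by $O(N^{-1/2})$, so $N\|X\|^2\le CN\|u\|_\infty^2\le C(|u|^2+1)$. We conclude that $|u|^2\le\epsilon'$ for small $\epsilon$.

This forces $a'=1+o(1)$. Both sign vectors in (7) have average $o_P(1)$, so $|u|^2\ge4h-o_P(1)$, where $h$ is the fraction of indices with $w_i\ne w_i'$. However, $w'$ is a randomized estimator of $w$. Hence $\mathbb Eh\ge2h_0$ for a constant $h_0>0$, and $\mathbb P(h\ge h_0)\ge h_0$.

For small $\epsilon$ we obtain $\mathbb P(\mathcal E)^2\le1-h_0+o(1)$, so Lemma 3(b) applies. The error of the adjustment is at least $\epsilon^2/(4\Lambda)-o(1)$. ∎

The proof explains the threshold. Discarding $r$ returns moves only $r$ eigenvalues, into a cluster of width about $\sqrt{r/N}$. Errors in the estimated volatilities perturb a positive fraction of all the eigenvalues. A polynomial of fixed degree separates the two effects unless $r=N^{1-o(1)}$.

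### 4.3. More assets than returns

**Theorem 2.** *(Sharp Conversion Threshold for $c>1$) Under (A1) and (A2) with $c>1$, we have $\delta_N(n)\to0$ if and only if $n/N\to0$.*

*Proof. Sufficiency.* Use Proposition 1 with $K=1$ and $m_1=\lfloor N/2\rfloor$, and thin $S_\pi$ to $n$ columns. Before any columns are removed, the whitened and randomly rotated data are, up to scale, within $o(1)$ of a law with exchangeable columns. By (2), this law has relative entropy at most $C$ with respect to the standard Gaussian. By superadditivity, its first $n$ columns have relative entropy at most $C/\lfloor N/n\rfloor\to0$.

*Necessity, Step 1: reduction.* Pass to a subsequence with $n\asymp N$, and put $q=M-N$. Use (7) and take

$$T=\begin{pmatrix}I_N&0\\ \Gamma&\lambda I_q\end{pmatrix}.$$

Here $\log\lambda$ is uniform on $[-R,R]$, and $\Gamma$ has independent $N(0,R')$ entries. Split the rows of $Y$ and $Z$ accordingly.

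We may write $\hat S=[XX^T]$, where $X$ has $n$ columns and row blocks $X_1,X_2$, with $\|X_1\|_F=1$. The whitened second block is $X_3=(X_2-\Gamma X_1)/\lambda$. With an independent $\chi\sim\chi^2_{qn}$, put $S^*=\chi X_3^TX_3/(q\|X_3\|_F^2)$.

Apply Lemma 3 with $d=n$ and $f(x)=(x-1)^2$. For an ideal output, $S^*$ has the spectrum of $G$, so part (a) applies, and $\|X_3\|_F^2\to c-1$. Average $\varphi$ over $\chi$, and increase it continuously to $\Lambda$ outside a compact annulus on which $\|X_3\|_F^2$ is near $c-1$. This preserves the conclusion of (a) and makes $\varphi$ uniformly continuous in $X_3$.

For a real adjustment, the data are equivalent to $Y_1$ and $\hat\Gamma=Y_2Y_1^{-1}=\Gamma+\lambda Z_2Z_1^{-1}$. Moreover,

$$X_3=Z_2Z_1^{-1}X_1+\lambda^{-1}(X_2-\hat\Gamma X_1).\tag{10}$$

Fix $N$. As $R'\to\infty$, the matrix $\hat\Gamma$ becomes independent of $(Z,w,\lambda)$ in total variation. As $R\to\infty$ afterwards, the last term of (10) is either arbitrarily small or arbitrarily large, with probability tending to one. The first term is tight, so in the latter case $\varphi=\Lambda$. These approximations are uniform over adjustments.

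It therefore suffices to verify Lemma 3(b) for $X_3=Z_2W^{1/2}U$, where $U\propto Y_1^{-1}X_1$ depends only on $Y_1$ and independent randomness. Normalize $\|U\|_F^2=n$. The lemma applies with $A_0=0$ and $A_1$ the multiple of $U^TWU$ with trace $n$.

*Step 2: the event $\mathcal E$.* For small $\epsilon$, this event implies $U^TU\preceq2I$. It also implies that the traceless part of $U^TWU$ has squared Frobenius norm at most $2\epsilon$.

Condition on $(Y_1,U)$ with $U^TU\preceq2I$. Draw an independent posterior copy $w'$, and put $\mathcal I=\{k:w_k\ne w_k'\}$. The posterior is a product measure. For some constant $h_0>0$, w.h.p. all but $n/4$ indices belong to $\mathcal I$ with conditional probability at least $h_0$. The rows $U_k$ satisfy $|U_k|^2\le2$. Hence $\sum_{k\in\mathcal I}|U_k|^2\in[0,n]$ has mean at least $h_0n/2$, and exceeds $h_0n/4$ with probability at least $h_0/4$.

Given $\mathcal I$, the differences $w_k-w'_k$ for $k\in\mathcal I$ are independent signs times $(2+o(1))/\sqrt N$. By the Paley–Zygmund inequality, with probability at least $1/12$ the traceless part of $U^T(W-W')U$ has squared norm at least

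$$\frac1N\sum_{k\in\mathcal I}|U_k|^4\ge\Big(\frac{h_0n}{4N}\Big)^2.$$

For small $\epsilon$, this prevents $\mathcal E$ from holding for both $w$ and $w'$. Thus $\mathbb P(\mathcal E)^2\le1-h_0/48+o(1)$, and Lemma 3(b) applies. ∎

### 4.4. The exact error when no return is given up

Let $c<1$, so that $L$ is square. Define

$$\kappa=c-c^2+\frac{c^3}3,\qquad\sigma_c^2=\frac1{\kappa^2}\left(c^2-2\int_0^c\frac{(c-2(1+c)x+3x^2)^2}{1+c-2x}\,dx\right).\tag{11}$$

Let $d_j=(N+M-2j+1)/N$ and $D=\operatorname{diag}(d_j)$, so that $\operatorname{tr}D=M$. The numbers $\omega_j=N^{-1}\sum_l\min(1,d_l/d_j)$ increase with $j$. For lower triangular $R$, put

$$J(L)=\operatorname{tr}H^2-2\sum_j(d_j+\omega_j)H_{jj},$$

$$\mu(R)=\|R^TDR-D\|_F^2+2\sum_{l>j}d_l(\omega_l-\omega_j)R_{lj}^2\ \ge0.$$

**Lemma 4.** *(a) Uniformly over deterministic lower triangular $R$ with $\|R-I\|_F\le C$,*

$$J(LR)=J(L)+\mu(R)+\mu'(R)+o_P(1),\qquad0\le\mu'(R)\le C|\operatorname{diag}(RR^T-I)|^2.$$

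*(b) $J-\mathbb EJ$ converges in law to $N(0,\sigma_J^2)$, where $\sigma_J=2\kappa\sigma_c$. It is asymptotically independent of every $\sum_j\gamma_j(H_{jj}-d_j)$ with bounded coefficients.*

*Proof.* (a) The gradient in $L$ of $J(LR)-J(L)$ has norm at most $CN^{-1/2}(1+\|H\|)^{3/2}$. By the Poincaré inequality, it suffices to compute its mean.

We have $\mathbb EH=D$. The entries $H_{lj}$ with $l\ge j$ are uncorrelated, with variances $(1+\mathbb 1_{l=j})d_l/N$. For $X=RR^T$, this gives

$$\mathbb E\operatorname{tr}(XH)^2=\operatorname{tr}(R^TDR)^2+\frac1N\sum_{l,j}\min(d_l,d_j)(X_{ll}X_{jj}+X_{lj}^2).$$

The contribution of $X_{lj}^2$ is within $O(N^{-1/2})$ of its value at $X=I$. Expanding the remaining terms gives the claim, with $\mu'=N^{-1}\sum_{l,j}\min(d_l,d_j)(X_{ll}-1)(X_{jj}-1)$. The kernel $\min(d_l,d_j)$ is positive semidefinite.

(b) Right multiplication by $R=(I-2\operatorname{diag}(\gamma)/N)^{-1/2}$ tilts the law of $L$ by exactly $\sum_j\gamma_jH_{jj}$. By (a), it changes $J$ by $o_P(1)$. Since this holds for every multiple of $\gamma$, every joint subsequential limit has independent components.

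The centered statistic $\operatorname{tr}H^2$ is asymptotically normal with variance $4c^2+8c(1+c)^2$ [17]. The $NH_{jj}$ are independent chi-squared variables, and as $j/N\to x$,

$$d_j+\omega_j\to1+c+\frac{c-2(1+c)x+3x^2}{1+c-2x}.$$

The numerator integrates to zero on $[0,c]$. Hence the centered statistic $\operatorname{tr}H^2-J$ is asymptotically normal with variance $8c(1+c)^2$ plus eight times the integral in (11). Dividing characteristic functions completes the proof. ∎

**Theorem 3.** *(Exact Limiting Deficiency) Under (A1) and (A2) with $c<1$,*

$$\delta_N(N)\longrightarrow2\Phi(\sigma_c/2)-1.$$

*Proof.* In Proposition 1, take $m_a=\lfloor aM/K\rfloor$ and

$$\pi_a\propto\nu_ax_a(1-x_a),\qquad\nu_a=2c/K+(1-c)\mathbb 1_{a=K}.$$

Then $\sum_a\nu_ax_a(1-x_a)=\kappa+O(1/K)$. Also, $\sum_a\nu_ag_{m_a}=g(D_K)$ for a diagonal $D_K$ with $\|D_K-D\|\le C/K+o(1)$. Put $g=g(D)$. Lemma 1 gives $|g|^2\to2\kappa$ and

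$$|t+g/\kappa|\le C/K+o_P(1),\qquad v=2/\kappa+O(1/K).\tag{12}$$

*Upper bound.* Multiply the Cholesky factor of $S_\pi$ on the right by a diagonal matrix as in the proof of Lemma 4(b). This adds $\sum_j\gamma_jH_{jj}$ to the tilt (6), and changes its other terms by a constant plus $o_P(1)$. Choose $\gamma$ so that the tilt becomes $vJ/4$. By Lemma 4(b) and (3), the error is at most $2\Phi(v\sigma_J/8)-1+o(1)$. Letting $K\to\infty$ gives the upper bound. Theorem 1(b) then shows that $\sigma_c>0$.

*Lower bound, Step 1: invariance.* Let $B$ now denote the Cholesky factor of $A=Qe^tQ^T$, and put $U=B^{-1}Qe^{t/2}$. Then $Z=(LB)Ue^{-t/2}$. The matrix $U$ is a function of $Q$. It is also a function of the directions of the columns of $Z$.

The pairs $h=(T,W)$ form a solvable group acting by $h\cdot Z=TZW^{1/2}$. By amenability [18], it carries a sequence of priors whose total variation distance from each fixed right translate tends to zero. Under these priors, $h'=h\,(LB,e^{-t})$ becomes independent of $Z$, while $Y=h'\cdot U$. Thus, to arbitrary accuracy for fixed $N$, the whitened output $[T^{-1}\hat ST^{-T}]$ has Cholesky factor proportional to $LBR_0$. Here $R_0$ is lower triangular and depends only on $U$ and independent randomness.

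Let $R$ be a multiple of $BR_0$, and normalize both matrices by $\operatorname{tr}R^TDR=\operatorname{tr}R_0^TDR_0=M$. They are independent of $L$.

*Step 2: the test.* Rescale the whitened factor to $\hat L$ with $\|\hat L\|_F^2=MN$. Accept if

$$\sum_jd_j\big(\log\hat L_{jj}^2-\mathbb E\log L_{jj}^2\big)\ge-C_1\quad\text{and}\quad J(\hat L)-\mathbb EJ(L)\le\frac{\sigma_J^2}{4\kappa}.\tag{13}$$

Condition on $R$ and put $\mathcal D=-\sum_jd_j\log R_{jj}^2$. The normalization gives

$$\mathcal D=\sum_jd_j(R_{jj}^2-1-\log R_{jj}^2)+\sum_{l>j}d_lR_{lj}^2\ge d_M\|R-I\|_F^2.$$

We have $\hat L=s^{1/2}LR$, where $M/s=\operatorname{tr}R^THR$. This trace has mean $M$ and standard deviation at most $C\|RR^T\|_F/\sqrt N\le C\min(\sqrt N,1+\mathcal D/\sqrt N)$. Since $\sum_jd_j\log L_{jj}^2$ has bounded variance, the first statistic in (13) equals $-\mathcal D+O_P(1+\mathcal D/\sqrt N)$.

Given $\epsilon>0$, choose $C_1$ so that the first condition holds with probability at least $1-\epsilon$ when $R=I$. Then choose $C_2$ so that it holds with probability at most $\epsilon$ whenever $\|R-I\|_F>C_2$.

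If $\|R-I\|_F\le C_2$, then $s-1=O_P(1/N)$ and $\partial_sJ(s^{1/2}LR)=O_P(\sqrt N)$. Hence $J(\hat L)=J(LR)+o_P(1)$. In particular, an ideal output, which corresponds to $R=I$, is accepted with probability at least $\Phi(\sigma_c/2)-\epsilon-o(1)$.

*Step 3: the unavoidable shift.* Put $E=A-I$ and $X=B-I$. Let $\operatorname{low}$ now denote entrywise triangular truncation with the diagonal halved. The classical bound $\|\operatorname{low}(E)\|\le C\|E\|\log N$, together with (4) and the contraction argument in Proposition 1, gives $\|X\|=o_P(1)$ and

$$X=\operatorname{low}\big(U\operatorname{diag}(t)U^T\big)+o_P(1)\tag{14}$$

in Frobenius norm. Block rotation invariance and the bounded block traces of $E$ give $|\operatorname{diag}E|=o_P(1)$. Thus $\operatorname{tr}DX=o_P(\sqrt N)$ and $\mu'(B)=o_P(1)$.

By Proposition 1 and Lemma 4(b), $J(LB)-\mathbb EJ(L)$ converges in law to $N(v\sigma_J^2/4,\sigma_J^2)$. Since $B$ is independent of $L$, Lemma 4(a) implies $\mu(B)\to v\sigma_J^2/4$ in probability.

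Suppose that $\|R-I\|_F\le C_2$. Then $B^{-1}R=R-X+o_P(1)$ in Frobenius norm. Since $\operatorname{tr}DX=o_P(\sqrt N)$, the factor that normalizes this matrix to $R_0$ is $1+o_P(N^{-1/2})$. Hence $R=R_0+X+o_P(1)$. Expanding $\mu$ and using (14), we obtain

$$\mu(R)=\mu(R_0)+\mu(B)+t\cdot u+o_P(1).\tag{15}$$

Here $u$ is a function of $(U,R_0)$. We set it to zero when $\|R_0-I\|_F$ exceeds a sufficiently large constant, so that $|u|\le C_3$ with $C_3$ independent of $K$.

The column norms of $Z$ are independent of the column directions, and hence of $u$. Therefore $\sum_ku_k(|z_k|^2-M)$ has second moment at most $2MC_3^2$. Its conditional mean given $(Q,R_0)$ is $Nu\cdot g$, because $\mathbb EH=D$. It follows that $u\cdot g=o_P(1)$.

By (12), (15) and Lemma 4(a),

$$J(LR)\ge J(L)+\frac{\sigma_J^2}{2\kappa}-\frac CK-o_P(1).$$

The output of any adjustment is thus accepted with probability at most $\Phi(-\sigma_c/2)+\epsilon+O(1/K)+o(1)$. Compare this with the ideal output, and let $K\to\infty$ and then $\epsilon\to0$. ∎

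## 5. NUMERICAL VALUES AND DISCUSSION

Evaluating (11) gives the following values.

| $c$ | $\sigma_c$ | $\lim\delta_N(N)$ |
|---|---|---|
| $\downarrow0$ | 1 | 0.383 |
| $1/2$ | 1.529 | 0.555 |
| $\uparrow1$ | $3\sqrt3/2$ | 0.806 |

All the adjustments constructed above depend only on the directions of the returns. Their guarantees therefore also hold for random $w_k>0$ with arbitrary dependence on the $z_k$, which includes leverage effects. They need no bound on $\Sigma$, so strong factors are allowed.

The lower bounds concern the law of the whole matrix, and a particular portfolio rule may be much less sensitive to time variation. The lower bounds in Theorems 2 and 3 use unrestricted $\Sigma$, whereas Theorem 1(b) already holds for well-conditioned $\Sigma$ and almost constant volatility. We have not determined the conversion threshold at $c=1$.
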